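# Run-Length Fidelity in Derivative-Free Optimization of Queues: Bounded Savings for Function Values, Unbounded Savings for Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete event simulation, the low-fidelity model is often the high-fidelity model stopped early. We determine how much effort such shortened runs can save when the output is the average sojourn time of the first $T$ customers of a single-server queue. For function values, every combination of shortened runs improves on crude Monte Carlo by a factor below $4/3$, whatever the input distributions, traffic intensity and horizon. This constant is sharp. Moreover, no estimator that is unbiased irrespective of the input distribution gains more than $12+O(1/T)$. This follows from a reverse Cramér–Rao inequality for the area under a reflected random walk.

The gradient that a derivative-free method sees under common random numbers behaves differently. For light-tailed inputs at traffic intensity $1+\delta$, $0\le\delta\le1$, the best factor is of order $1+\min\{T\delta^2,(T\delta^4)^{-1}\}$, which peaks at $T^{1/3}$. For bi-fidelity Monte Carlo the peak is of order $T^{1/4}$, but the factor stays below $2$ if the sample sizes are optimized for function values. The same factors govern the asymptotic cost of a derivative-free optimization method.

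## 1 Introduction

This paper concerns the choice of a service rate for a single-server queue that starts empty:
$$
\min_{\rho>0}\ f(\rho)=\lambda^{-1}\,\mathbb E[F_T(\rho)]+0.1\,(\lambda/\rho)^2,\qquad F_m(\rho)=\frac1m\sum_{t=1}^mR_t(\rho).\tag{1}
$$
Here $\lambda$ is the arrival rate, $\lambda/\rho$ is the service rate, and $R_t$ is the sojourn time of customer $t$ in units of the mean interarrival time.

With exponential inputs and $T=100$, Problem (1) is a benchmark on which Ha and Mueller [1] test their bi-fidelity trust region method ASTRO-BFDF. Their high-fidelity (HF) output is $F_{100}$ and their low-fidelity (LF) output is $F_{30}$. They point out that each HF run contains an LF run at no extra cost. Run length also defines fidelity in [2, 3].

For this kind of fidelity, cost and correlation are not separate parameters. Both are fixed by the run length and the dynamics. This raises two questions.

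- **Q1.** How much effort can shortened runs save in estimating the objective?
- **Q2.** Is the answer the same when the purpose is optimization?

We first review the relevant methods.

### 1.1 Multi-fidelity Monte Carlo

Let $Y$ be an output of a run of length $T$, and let $Y^\ell$ be the corresponding output at length $m<T$. Crude Monte Carlo (CMC) averages copies of $Y$. Bi-fidelity Monte Carlo (BFMC) [4] starts $v$ runs, completes $n\le v$ of them, and returns $\bar Y_n-c(\bar Y^\ell_n-\bar Y^\ell_v)$. It simulates $nT+(v-n)m$ customers and has variance
$$
\frac1v\operatorname{Var}Y+\Big(\frac1n-\frac1v\Big)\operatorname{Var}(Y-cY^\ell).\tag{2}
$$
Multilevel Monte Carlo [5], approximate control variates [6] and best linear unbiased estimators [7] allow more levels. The results in [4–7] express the saving in terms of covariances and costs that are taken as given. They do not say which covariances a queue can produce.

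### 1.2 Truncated Runs

Rhee and Glynn [8] and Kahalé [9] optimize the allocation of effort over nested truncations. Kahalé obtains savings of order $T$ for functions of the *final state* of certain Markov chains, including queues. Poiani et al. [10] truncate trajectories when rewards are *discounted*. Neither mechanism applies to the average in (1).

Pitts [11] studies plug-in estimation for queues with unknown input distributions. When these distributions are known, one can also use likelihood ratios and controls with known means, as in [12]. Such methods lie outside our scope. We know of no earlier limit on the saving for (1) that holds uniformly over input distributions and horizons.

### 1.3 Common Random Numbers in Derivative-Free Optimization

Under common random numbers (CRN), difference quotients of $F_T$ converge to the pathwise derivative $G_T=F_T'$ of perturbation analysis [13]. CRN is known to accelerate stochastic approximation [14] and trust region methods [15]. In the single-fidelity setting, Amici et al. [16] accordingly apply their sampling rule to differences. ASTRO-BFDF instead chooses $n$, $v$ and $c$ for the function value at the incumbent and reuses them at the other design points.

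### 1.4 Summary of Results and Insight

The *gain* of an estimator is the factor by which it reduces the cost of CMC at equal variance.

**(a)** On Q1, shortened runs give a gain below $4/3$, even with arbitrarily many lengths and nonlinear controls (Theorem 1). With the lengths $30$ and $100$ of [1], they save less than $13\%$ of the cost.

**(b)** Changing the LF model cannot make this gain unbounded. Every estimator that is unbiased irrespective of the input distribution has gain at most $12+O(1/T)$ (Theorem 2).

**(c)** On Q2, the answer is no. We determine the order of the optimal gain for $G_T$ at every $\rho\in[1/2,2]$. Its maximum is of order $T^{1/3}$, and of order $T^{1/4}$ for BFMC (Theorem 3).

**(d)** These gains carry over to the total cost of a derivative-free method (Theorem 4). They are lost when the sample sizes are calibrated on function values (Corollary 5).

Early customers find a short queue, so they cannot contribute a very disproportionate share of the noise in $F_T$. In a slightly overloaded queue, however, the noise in $G_T$ comes mostly from the last time the server is idle. A short run usually reveals that time.

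## 2 Preliminaries

### 2.1 Notation

Customer $t$ has service time $\rho V_t$, and customer $t+1$ arrives $U_t$ time units later. The pairs $\xi_t=(V_t,U_t)$ are iid copies of $\xi=(V,U)$. Put
$$
X_t=\rho V_t-U_t,\qquad S_k=\sum_{t\le k}X_t,\qquad P_k=\sum_{t\le k}V_t,\qquad M_k=\max_{0\le i\le k}S_i,\qquad I_k=\min_{0\le i\le k}S_i.
$$
The waiting times satisfy $W_0=0$ and $W_t=(W_{t-1}+X_t)^+$, and $R_t=W_{t-1}+\rho V_t$. Reversing $X_1,\dots,X_t$ turns $W_t$ into $M_t$.

A run of length $m$ reveals $\mathcal F_m=\sigma(V_1,\dots,V_m,U_1,\dots,U_{m-1})$, and $\mathcal F_0$ is trivial. We write $\|\cdot\|_p$ for the $L^p$ norm, $\operatorname{sd}$ for the standard deviation and $\mathcal L$ for the law. Constants hidden in $\lesssim$ and $\asymp$ depend only on the law of $\xi$.

### 2.2 Key Definitions

Let $Y$ be square integrable and $\mathcal F_T$-measurable.

**Definition 1 (run-length estimator).** Let $\phi_j$ be finitely many square-integrable functions of the input stream. Suppose that $\phi_j$ is $\mathcal F_{T_j}$-measurable, $\max_jT_j=T$, and $\sum_j\phi_j=Y$ almost surely. Evaluating the $\phi_j$ on independent streams and adding the results gives a *run-length estimator* $Z$ of $\mathbb EY$, with $\operatorname{cost}(Z)=\sum_jT_j$.

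This includes the estimators of [4–7], applied to shortened runs with fixed coefficients and sample sizes.

**Definition 2 (black-box estimator).** A *black-box estimator* reads $\xi_1,\dots,\xi_N$, where $N$ is a bounded stopping time, and returns a square-integrable $Z$. Independent auxiliary randomness is allowed. We require $\mathbb EZ=\mathbb EY$ under every joint law of $\xi$ that has a bounded density with respect to the true law. The cost is $\mathbb EN$.

All computation is free in Definition 2. The inputs may be fed to any LF models, reordered or reused, and runs may be stopped or split according to their state. Every run-length estimator is a black-box estimator.

**Definition 3 (gain).** Following the efficiency criterion of [17], the *gain* of $Z$ is
$$
\frac{T\operatorname{Var}Y}{\operatorname{cost}(Z)\operatorname{Var}Z}.
$$
Its suprema over BFMC, run-length and black-box estimators are denoted by $\Gamma^{\rm bf}(Y)\le\Gamma^{\rm rl}(Y)\le\Gamma^{\rm bb}(Y)$. All three are at least $1$.

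### 2.3 Standing Assumptions

**Assumption 1 (inputs).** $U$ and $V$ are independent and nonnegative, with mean one and finite variance, and $\sigma_V^2=\operatorname{Var}V>0$.

The next assumption is needed only for gradients.

**Assumption 2 (regularity).** $U$ or $V$ has a density, and $\mathbb Ee^{\eta(U+V)}<\infty$ for some $\eta>0$.

### 2.4 Useful Results

**Lemma 1 (Harris inequality [18]).** *Square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. Hence $\operatorname{Var}\varphi\le\operatorname{Var}\tilde\varphi$ whenever $\varphi$ and $\tilde\varphi-\varphi$ are both nondecreasing.*

**Lemma 2 (fluctuation identities: [19] and Chapters XII and XVIII of [20]).** *For a random walk with integrable steps:*

*(a) (Kac) $\mathbb EM_k-\mathbb EM_{k-1}=\mathbb ES_k^+/k$.*

*(b) (Wiener–Hopf) $\sum_{j+r=l}\mathcal L(M_j)*\mathcal L(I_r)=\sum_{k=0}^l\mathcal L(S_k)$ for every $l\ge0$.*

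*(c) (Sparre Andersen) If the steps have a density and positive mean, the location $K$ of the overall minimum satisfies $\mathbb Ez^K=\exp\sum_{k\ge1}(z^k-1)\mathbb P\{S_k<0\}/k$. Thus $K$ is infinitely divisible and $\operatorname{Var}K=\sum_kk\,\mathbb P\{S_k<0\}$.*

Part (b) is the coefficientwise form of the factorization at an independent geometric time.

Next, define
$$
\psi_Y(x)=\sum_{t\le T}\mathbb E[Y\mid\xi_t=x],\qquad \mathcal I(Y)=\operatorname{Var}\psi_Y(\xi).
$$
Since $\operatorname{Cov}(Y,\sum_{t\le T}\phi(\xi_t))=\operatorname{Cov}(\psi_Y(\xi),\phi(\xi))$, we have
$$
\mathcal I(Y)=\sup_\phi\frac{\operatorname{Cov}\big(Y,\sum_{t\le T}\phi(\xi_t)\big)^2}{\operatorname{Var}\phi(\xi)}\le T\operatorname{Var}Y.\tag{3}
$$
The supremum is the same over bounded and over square-integrable $\phi$.

**Lemma 3 (sequential Cramér–Rao inequality, after [21]).** *Every black-box estimator satisfies $\operatorname{cost}(Z)\operatorname{Var}Z\ge\mathcal I(Y)$.*

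*Proof.* Let $\phi$ be bounded with mean zero, and give $\xi$ the density $1+\theta\phi$. Both sides of $\mathbb EZ=\mathbb EY$ are polynomials in $\theta$. Comparing linear terms gives
$$
\mathbb E\Big[Z\sum_{t\le N}\phi(\xi_t)\Big]=\mathbb E\Big[Y\sum_{t\le T}\phi(\xi_t)\Big].
$$
By Wald's identities, the sum on the left has mean zero and variance $\mathbb EN\operatorname{Var}\phi(\xi)$. Apply the Cauchy–Schwarz inequality and (3). ∎

## 3 Analysis for Function Values

### 3.1 Main Results

**Theorem 1 (shortened runs).** *Let Assumption 1 hold. For all $T\ge1$ and $\rho>0$,*
$$
\Gamma^{\rm rl}(F_T)\le\frac{2(2T+1)}{3(T+1)}<\frac43,
$$
*and $\Gamma^{\rm rl}(F_T)$ tends to the middle expression as $\rho\to\infty$. A run-length estimator that uses only the lengths $m$ and $T$ has gain at most*
$$
\Big(\sqrt{w(1-\pi)}+\sqrt{(1-w)\pi}\Big)^{-2},\qquad w=\frac mT,\quad \pi=\frac{\sum_{k\le T-m}k^2}{\sum_{k\le T}k^2}.
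$$

For $T=100$ and $m=30$, the last bound is below $1.145$.

The second result reverses the inequality in (3) for the area under a reflected random walk.

**Theorem 2 (reverse Cramér–Rao inequality).**

*(a) Let $X_1,X_2,\dots$ be iid copies of any square-integrable $X$. For $n\ge2$, let $A=\sum_{t=1}^nW_t$ and $\psi(x)=\sum_{l=0}^{n-1}(n-l)\,\mathbb E(x+S_l)^+$. Then $\sum_{t\le n}\mathbb E[A\mid X_t=x]$ differs from $\psi(x)$ by a constant, and*
$$
n\operatorname{Var}A\le\frac{6(2n+1)}{n-1}\operatorname{Var}\psi(X).
$$

*(b) Under Assumption 1, for all $T\ge3$ and $\rho>0$,*
$$
\Gamma^{\rm bb}(F_T)\le\frac{6T(2T-1)}{(T-1)(T-2)}.
$$

### 3.2 Proof of Theorem 1

Write $D_t\phi=\mathbb E[\phi\mid\mathcal F_t]-\mathbb E[\phi\mid\mathcal F_{t-1}]$, $\nu_t=\|D_t(TF_T)\|_2^2$ and $k_t=T-t+1$. We first limit how much of the variance can arise early in the run.

**Lemma 4.** *The ratio $\nu_t/k_t^2$ is nondecreasing in $t$.*

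*Proof.* With $R_0=0$ and an extra copy $U_0$ of $U$, we have $R_t=(R_{t-1}-U_{t-1})^++\rho V_t$. This recursion is monotone, so $R_t$ is stochastically nondecreasing in $t$.

Starting the recursion from $r\ge0$ instead of $0$ raises its $j$th term by $(r-J_j)^+$. Here $0=J_0\le J_1\le\cdots$ are the cumulative idle times along the path started from $0$. Define
$$
q_k(r)=\frac1k\sum_{j=0}^{k-1}\mathbb E(r-J_j)^+,\qquad \varphi_{k,r}=q_k\big((r-U)^++\rho V\big),\qquad \Lambda_k(r)=\operatorname{Var}\varphi_{k,r}.
$$
The Markov property gives $\nu_t=k_t^2\,\mathbb E\Lambda_{k_t}(R_{t-1})$.

The function $q_k$ is convex and nondecreasing. Hence $\varphi_{k,r}$ and, for $r'\ge r$, $\varphi_{k,r'}-\varphi_{k,r}$ are nondecreasing in $(-U,V)$. Since $\mathbb P\{J_j\le r\}$ is nonincreasing in $j$, the difference $q_k-q_{k+1}$ is also nondecreasing. By Lemma 1, $\Lambda_k(r)$ is therefore nondecreasing in $r$ and nonincreasing in $k$. As $t$ grows, $k_t$ decreases and $R_{t-1}$ increases stochastically, which proves the claim. ∎

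*Proof of Theorem 1.* Let $n_t$ be the number of runs of length at least $t$, so that $\operatorname{cost}(Z)=\sum_tn_t$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give
$$
T^2\operatorname{Var}Z=\sum_t\sum_{j:T_j\ge t}\|D_t(T\phi_j)\|_2^2\ge\sum_t\frac{\nu_t}{n_t}.\tag{4}
$$
Apply Lemma 1 to a random index $t$ with weights proportional to $k_t^2$. By Lemma 4, every nondecreasing sequence $y_t$ satisfies
$$
\frac{\sum_t\nu_ty_t}{\sum_t\nu_t}\ge\frac{\sum_tk_t^2y_t}{\sum_tk_t^2}.\tag{5}
$$
Taking $y_t=1/n_t$ shows that the gain is at most
$$
\frac{T\sum_tk_t^2}{(\sum_tn_t)(\sum_tk_t^2/n_t)}\le\frac{T\sum_tk_t^2}{(\sum_tk_t)^2}=\frac{2(2T+1)}{3(T+1)}.
$$
With two lengths, $n_t=v$ for $t\le m$ and $n_t=n$ for $t>m$. The left side is then the reciprocal of $(wv+(1-w)n)((1-\pi)/v+\pi/n)$, and Cauchy–Schwarz gives the stated bound.

For sharpness, use one run of each length $j\le T$, with $\phi_j=\mathbb EF_T/T+\sum_{t\le j}D_tF_T/k_t$. Then $n_t=k_t$ and (4) is an equality. As $\rho\to\infty$, $TF_T/\rho\to\sum_tk_tV_t$ in $L^2$. Hence $\nu_t/\rho^2\to\sigma_V^2k_t^2$, and the gain tends to the bound. ∎

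### 3.3 Proof of Theorem 2

We prove two bounds on $\operatorname{Var}A$. The first is effective when the queue empties often and the second when it grows steadily. Both involve one quantity $\Theta$, which cancels when they are combined.

We may assume $\mathbb P\{X>0\}>0$, since otherwise $A=0$. Put $a_i=n-i+1$ and
$$
h_k(x)=\sum_{r=0}^{k-1}\mathbb E(x+I_r)^+,\qquad \psi_k(x)=\sum_{l=0}^{k-1}(k-l)\,\mathbb E(x+S_l)^+,\qquad \chi_k=\psi_k-\psi_k(0).
$$
Thus $\psi=\psi_n$, and we write $\chi=\chi_n$.

Starting the waiting-time recursion from $x\ge0$ instead of $0$ raises $W_r$ by $(x+I_r)^+$. Also, $h_k$ vanishes on $(-\infty,0]$. Therefore
$$
\mathbb E\Big[\sum_{t=i}^nW_t\,\Big|\,X_1,\dots,X_i\Big]=\text{const}+h_{a_i}(W_i),\qquad h_{a_i}(W_i)=h_{a_i}(W_{i-1}+X_i).\tag{6}
$$
Summing Lemma 2(b) over $l<k$ gives
$$
\sum_{j+r<k}\mathcal L(M_j)*\mathcal L(I_r)=\sum_{l<k}(k-l)\mathcal L(S_l),\qquad\text{so}\qquad\sum_{j<k}\mathbb Eh_{k-j}(x+M_j)=\psi_k(x).\tag{7}
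$$
Equations (6) and (7) prove the first assertion of Theorem 2(a).

Let $H_i=M_i-M_{i-1}$, so that $0\le H_i\le X_i^+$. On $\{H_i>0\}$ we have $S_i=M_i$, and the walk starts afresh from its maximum. Define
$$
\Theta=\sum_{i=1}^n\mathbb E[H_i\psi_{a_i}(H_i)]>0,\qquad \sigma^2=\operatorname{Var}\psi(X),
$$
$$
\beta=\mathbb E\chi(X)=\sum_{l=1}^n\mathbb ES_l^+,\qquad \bar\psi=\mathbb E\psi(X)=\sum_{l=1}^na_l\,\mathbb ES_l^+=\psi(0)+\beta.
$$

**Lemma 5.** $\operatorname{Var}A\le6\Theta$.

*Proof.* By (6),
$$
\operatorname{Var}A\le2\sum_t\operatorname{Cov}(W_t,h_{a_t}(W_t))\le2\sum_t\mathbb E[M_th_{a_t}(M_t)].
$$
Fix $k$ and write $h=h_k$. For $x\ge0$, the right derivative is $h'(x)=\mathbb E\min\{k,N_x\}$, where $N_x$ is the first time the walk falls below $-x$. The strong Markov property gives $h'(x+y)\le h'(x)+h'(y)$ for $x,y\ge0$. Consequently
$$
xh'(x)\le\int_0^x\big(h'(u)+h'(x-u)\big)\,du=2h(x),\qquad\text{and hence}\qquad xh(x)\le3\int_0^xh(u)\,du.
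$$
Since $h$ is nondecreasing,
$$
M_th(M_t)\le3\int_0^{M_t}h(M_t-y)\,dy\le3\sum_{i\le t}H_i\,h(M_t-M_{i-1}).
$$
On $\{H_i>0\}$, the difference $M_t-M_{i-1}$ is $H_i$ plus an independent copy of $M_{t-i}$. Take $k=a_t=a_i-(t-i)$ and sum over $t$ from $i$ to $n$. By (7), index $i$ contributes $3\,\mathbb E[H_i\psi_{a_i}(H_i)]$. ∎

**Lemma 6.** $\operatorname{Var}A\le2(n-1)\,\Theta\,\sigma^2/\psi(0)^2$.

*Proof.* Because $\bar\psi\ge\psi(0)$, there is $x_0\ge0$ with $\psi(x_0)=\bar\psi$. Let
$$
d_x(z)=(z+x)^+-(z+x_0)^+,\qquad \omega=\sum_{l<n}(n-l)\mathcal L(S_l).
$$
Use the martingale decomposition given by (6), then Cauchy–Schwarz on the at most $n$ terms of $h_{a_i}$, and then (7). This yields
$$
\operatorname{Var}A\le\sum_i\mathbb E\big(h_{a_i}(W_{i-1}+X_i)-h_{a_i}(W_{i-1}+x_0)\big)^2\le n\,\mathbb E\int d_X^2\,d\omega.\tag{8}
$$
We claim that for every $x$,
$$
\int d_x^2\,d\omega\le\frac{\int(z^+)^2\,d\omega}{\psi(0)^2}\,\big(\psi(x)-\bar\psi\big)^2.\tag{9}
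$$
The function $d_x$ has constant sign and integral $\psi(x)-\bar\psi$. If that integral is zero, (9) is trivial. Otherwise, let $g$ be the multiple of $|d_x|$ with $\int g\,d\omega=\int z^+d\omega=\psi(0)$. Since
$$
|d_x(z)|=\min\big\{(z+\max\{x,x_0\})^+,\ |x-x_0|\big\}
$$
and $x_0\ge0$, the function $g$ is nonnegative, nondecreasing and bounded, and it is concave on $[0,\infty)$. Hence there is $z_0\ge0$ such that $g(z)-z^+$ is nonnegative for $z\le z_0$ and nonpositive for $z\ge z_0$. It follows that
$$
\int\big(g^2-(z^+)^2\big)\,d\omega=\int(g-z^+)\big(g+z^+-g(z_0)-z_0\big)\,d\omega\le0,
$$
which is (9).

Finally, restarting the walk at time $i$ on $\{H_i>0\}$ gives
$$
\Theta=\sum_{l=1}^na_l\,\mathbb E\sum_{i\le l}H_i(S_l-M_{i-1})^+\ge\sum_{l=1}^na_l\,\mathbb E\int_0^{M_l}(S_l-y)^+dy=\frac12\sum_{l=1}^na_l\,\mathbb E(S_l^+)^2.
$$
As $n-l\le a_l(n-1)/n$, we obtain $n\int(z^+)^2d\omega\le2(n-1)\Theta$. Combine this with (8) and (9). ∎

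We next compare $\Theta$ with $\sigma^2$.

**Lemma 7.** $n\Theta\le\sigma^2+\beta\bar\psi$.

*Proof.* The first assertion of Theorem 2(a) gives $\sigma^2=\operatorname{Cov}(A,\sum_{j\le n}\chi(X_j))$. Reversing time in each $W_t$,
$$
\sigma^2=\sum_t\operatorname{Cov}\Big(M_t,\sum_{j\le t}\chi(X_j)\Big)=\sum_ia_i\operatorname{Cov}\Big(H_i,\sum_{j\le i}\chi(X_j)\Big).
$$
Lemma 2(a) says that $i\,\mathbb EH_i=\mathbb ES_i^+$. Therefore
$$
\sigma^2+\beta\bar\psi=\sum_ia_i\,\mathbb E\Big[H_i\sum_{j\le i}\chi(X_j)\Big].
$$
By convexity, $r(x)=\chi(x)-\chi'(0)x$ is nonnegative, vanishes at $0$, and is nondecreasing on $[0,\infty)$. Thus $r(X_j)\ge r(H_j)$. On $\{H_i>0\}$ we have $\sum_{j\le i}X_j=\sum_{j\le i}H_j$, and so $\sum_{j\le i}\chi(X_j)\ge\sum_{j\le i}\chi(H_j)$.

For $j<i$, restarting at time $j$ gives $\mathbb E[H_i\chi(H_j)]=\mathbb EH_{i-j}\,\mathbb E\chi(H_j)$. Hence
$$
\sigma^2+\beta\bar\psi\ge\sum_ia_i\,\mathbb E[H_i\chi(H_i)]+\sum_{i,j\ge1,\ i+j\le n}a_{i+j}\,\mathbb EH_i\,\mathbb E\chi(H_j).\tag{10}
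$$

To expand $\Theta$ in the same way, write
$$
S_l^+=\sum_{j=1}^l\big[(S_l-M_{j-1})^+-(S_l-M_j)^+\big].
$$
The $j$th term equals $(H_j+S_l-S_j)^+-(S_l-S_j)^+$. Multiplying by $k-l$, summing over $l<k$ and taking expectations gives $\psi_k(0)=\sum_{j=1}^{k-1}\mathbb E\chi_{k-j}(H_j)$. Thus
$$
\Theta=\sum_i\mathbb E[H_i\chi_{a_i}(H_i)]+\sum_{i,j\ge1,\ i+j\le n}\mathbb EH_i\,\mathbb E\chi_{a_{i+j}}(H_j).\tag{11}
$$
For $k,l\le n$ we have $n(k-l)^+\le k(n-l)$, so $n\chi_k\le k\chi$ on $[0,\infty)$. Compare (10) and (11) term by term. ∎

*Proof of Theorem 2.* We have $H_l=(X_l-(M_{l-1}-S_{l-1}))^+$, and $M_{l-1}-S_{l-1}$ has the law of $-I_{l-1}$. Hence $\mathbb EH_l$ is nonincreasing. Lemma 1, with weights proportional to $l$, gives
$$
\frac{\psi(0)}\beta=\frac{\sum_l(n-l)\,l\,\mathbb EH_l}{\sum_ll\,\mathbb EH_l}\ge\frac{\sum_l(n-l)\,l}{\sum_ll}=\frac{n-1}3.
$$
Therefore $\beta\bar\psi\le3(n+2)\psi(0)^2/(n-1)^2$. Multiply Lemma 7 by $\operatorname{Var}A$, and bound the two resulting terms by Lemmas 5 and 6 respectively:
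$$
n\Theta\operatorname{Var}A\le\sigma^2\operatorname{Var}A+\beta\bar\psi\operatorname{Var}A\le6\Theta\sigma^2+\frac{6(n+2)}{n-1}\Theta\sigma^2.
$$
Dividing by $\Theta$ proves (a).

For (b), take $n=T-1$ and $Y=TF_T=A+\rho P_T$. Then $\psi_Y(\xi)=\psi(X)+\rho TV+\text{const}$, so
$$
T\operatorname{Var}Y=T\operatorname{Var}A+Q,\qquad\mathcal I(Y)=\sigma^2+Q,
$$
where $Q=2\rho T\operatorname{Cov}(\psi(X),V)+\rho^2T^2\sigma_V^2$. Lemma 1 gives $Q>0$. Part (a) and Lemma 3 complete the proof. ∎

## 4 Analysis for Gradients

Let $K_t$ be the first minimizer of $S_k$ over $0\le k<t$. Under Assumption 2 it is almost surely the only one. Then $R_t=S_{t-1}-S_{K_t}+\rho V_t$ is almost surely affine near any given $\rho$, and
$$
R_t'=P_t-P_{K_t},\qquad G_m=F_m'=\frac1m\sum_{t\le m}R_t'.
$$
All slopes of $F_m$ lie in $[0,P_m]$, so CRN difference quotients converge to $G_m$ in $L^2$.

### 4.1 Main Result

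**Theorem 3 (optimal gain for gradients).** *Let Assumptions 1 and 2 hold. There is $T_0$ such that the following hold for $T\ge T_0$.*

*(a) Uniformly in $\rho\in[1/2,2]$, with $\delta=(\rho-1)^+$ and $1/0=\infty$,*
$$
\Gamma^{\rm rl}(G_T)\asymp\Gamma^{\rm bb}(G_T)\asymp1+\min\Big\{T\delta^2,\frac1{T\delta^4}\Big\}.
$$
*The largest order is $T^{1/3}$, attained at $\rho=1+T^{-1/3}$.*

*(b) $\sup_{\rho\in[1/2,2]}\Gamma^{\rm bf}(G_T)\asymp T^{1/4}$, and this order is attained at $\rho=1+T^{-5/16}$.*

Thus shortened runs are optimal, up to a constant, among all black-box methods. Several lengths do polynomially better than BFMC.

### 4.2 Proof of Theorem 3

Put $\tau=\min\{T,(\rho-1)^{-2}\}\ge1$. We use two standard estimates, both uniform in $\rho\in[1/2,2]$.

First, $\log\mathbb Ee^{\eta X}\le\eta(\rho-1)+C\eta^2$ for small $|\eta|$. Take $\eta=-2\kappa(\rho-1)$ with a small constant $\kappa>0$. The maximal inequality for the supermartingale $e^{\eta S_k}$ gives
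$$
\mathbb P\{(\rho-1)S_k\le0\text{ for some }k\ge j\}\le e^{-\kappa(\rho-1)^2j}.\tag{12}
$$
Second, let $\zeta_k=(S_k-\mathbb ES_k)/\sqrt k$. By the Berry–Esseen theorem, there is $k_0$ such that
$$
\min\big\{\mathbb P\{\zeta_k>1\},\,\mathbb P\{\zeta_k<-1\}\big\}\gtrsim1\qquad\text{for }k\ge k_0.\tag{13}
$$

We begin with the lower bound on cost.

**Lemma 8.** *For large $T$, $\mathcal I(G_T)\gtrsim\tau^3+T^2\,\mathbf 1\{\rho\ge1\}$.*

*Proof.* Let $Y_k=k^{-1}P_k\mathbf 1\{S_k>0\}$. Lemma 2(a) gives $\mathbb EF_T=\rho\,\mathbb EV+\sum_{k=1}^{T-1}(1-k/T)\,\mathbb ES_k^+/k$. Differentiating in $\rho$ gives
$$
\mathbb EG_T=\mathbb EV+\sum_{k=1}^{T-1}(1-k/T)\,\mathbb EY_k
$$
under every law allowed in Definition 2. Perturbing the law as in Lemma 3, we obtain for bounded $\phi$, and hence for square-integrable $\phi$,
$$
\operatorname{Cov}\Big(G_T,\sum_{t\le T}\phi(\xi_t)\Big)=\operatorname{Cov}(V,\phi(\xi))+\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)\operatorname{Cov}\Big(Y_k,\sum_{t\le k}\phi(\xi_t)\Big).
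$$
For $\phi=V$ and for $\phi=X$, all terms on the right are nonnegative by Lemma 1. We use these two choices in (3).

Take $\phi=V$. The first term gives $\mathcal I(G_T)\ge\sigma_V^2$. The event $\{S_k>\rho V_i\}$ does not depend on $V_i$, and $Y_k-k^{-1}V_i\mathbf 1\{S_k>\rho V_i\}$ is nondecreasing in $V_i$. Conditioning on the other inputs and summing over $i\le k$ gives
$$
\operatorname{Cov}(Y_k,P_k)\ge\sigma_V^2\,\mathbb P\{S_k>\rho V_1\}.
$$
This probability is nondecreasing in $\rho$, and at $\rho=1$ it tends to $1/2$ as $k\to\infty$. Hence $\mathcal I(G_T)\gtrsim T^2$ for $\rho\ge1$.

Now take $\phi=X$. For $k_0\le k\le\tau$, we have $\{S_k>0\}=\{\zeta_k>b\}$ with $|b|\le1$. Since $\mathbb E\zeta_k=0$, the quantity $\mathbb E[\zeta_k;\zeta_k>b]$ is at least the minimum in (13). Also $\|P_k/k-1\|_2=\sigma_V/\sqrt k$. Thus
$$
\operatorname{Cov}(Y_k,S_k)=\sqrt k\,\mathbb E[Y_k\zeta_k]\gtrsim\sqrt k
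$$
once $k\le\tau$ exceeds a constant. Summing over $k\le\tau/2$ gives $\mathcal I(G_T)\gtrsim\tau^3$ when $\tau$ exceeds a constant. For smaller $\tau$, use $\mathcal I(G_T)\ge\sigma_V^2$. ∎

When $\rho>1$, the gradient has a simple structure. Let $K=\lim_tK_t$ be the location of the overall minimum, and put
$$
L_m=\sum_{t\le m}(K-K_t),\qquad L=\lim_mL_m.
$$
We have $0\le K_t\le\min\{t-1,K\}$, and $K_t=K$ for $t>K$. Therefore
$$
0\le L_m\le L,\qquad K^2/2\le L\le K^2,\qquad L_m=L\ \text{ if }K\le m.\tag{14}
$$
Replacing each $P_k$ by $k$ in the formula for $G_m$ gives
$$
G_m=\frac{m+1}2-K+\frac{L_m}m+\mathcal E_m,\qquad\|\mathcal E_m\|_2\le2\Big\|\max_{k\le m}|P_k-k|\Big\|_2\le4\sigma_V\sqrt m,\tag{15}
$$
by Doob's inequality. If $\tau<T$, then (12) gives $\mathbb P\{K\ge j\}\le e^{-\kappa j/\tau}$. Every moment of $K/\tau$ and of $L/\tau^2$ is then uniformly bounded.

**Lemma 9.** *For large $T$, $\operatorname{Var}G_T\lesssim\tau^3/T$ if $\rho\le1$, and $\operatorname{Var}G_T\asymp\tau^2+T$ if $\rho\ge1$.*

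*Proof.* If $\tau=T$, the upper bounds follow from $0\le G_T\le P_T$, and the lower bound follows from (3) and Lemma 8. Assume from now on that $\tau<T$.

Let $\rho<1$. Applying (12) to the reversed walk gives $\mathbb P\{t-1-K_t\ge j\}\le e^{-\kappa j/\tau}$. Moreover,
$$
R_t'\le(t-K_t)\max_{1\le j\le t}\frac{P_t-P_{t-j}}j.
$$
The maximum is bounded in $L^8$ by Doob's inequality for sample means. Hence $\|R_t'\|_4\lesssim\tau$.

For $j\ge1$, the variable $R_{t+j}'$ is at least its counterpart in a queue restarted empty with customer $t+1$. The two agree unless $K_{t+j}<t$, and the counterpart is independent of $R_t'$. So
$$
\operatorname{Cov}(R_t',R_{t+j}')\le\mathbb E[R_t'R_{t+j}';\,K_{t+j}<t]\lesssim\tau^2e^{-\kappa j/(2\tau)}.
$$
Summation gives $\operatorname{Var}G_T\lesssim\tau^3/T$.

Let $\rho>1$. By (15),
$$
|\operatorname{sd}G_T-\operatorname{sd}K|\lesssim\tau^2/T+\sqrt T,
$$
which gives the upper bound. Lemma 8 and (3) give $\tau^2/T+\sqrt T\lesssim\operatorname{sd}G_T$, so also $\operatorname{sd}K\lesssim\operatorname{sd}G_T$. By Lemma 2(c) and (13), $\operatorname{Var}K\gtrsim\tau^2$ once $\tau$ exceeds a constant. For smaller $\tau$, the bound $\operatorname{Var}G_T\gtrsim T$ suffices. ∎

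*Proof of Theorem 3(a).* If $\rho\le1$ or $\tau=T$, Lemmas 3, 8 and 9 give $\Gamma^{\rm bb}(G_T)\lesssim1$, as required. Otherwise $\tau=\delta^{-2}$, and they give
$$
\Gamma^{\rm bb}(G_T)\lesssim\frac{T\tau^2+T^2}{\tau^3+T^2}\asymp1+\min\Big\{\frac T\tau,\frac{\tau^2}T\Big\}.
$$
To attain this order we use the multilevel construction of [5]. Let $m_0=\lceil\tau\rceil$ and $m_i=\min\{2m_{i-1},T\}$, stopping when $T$ is reached. Define
$$
Z(\rho)=\sum_i\frac1{n_i}\sum_{j=1}^{n_i}\Big(F^{(i,j)}_{m_i}(\rho)-F^{(i,j)}_{m_{i-1}}(\rho)\Big),\qquad n_i=1+\big\lceil\tau^2m_i^{-3/2}\big\rceil.\tag{16}
$$
The superscripts label independent runs, and $F_{m_{-1}}=0$. With the $m_i$ and $n_i$ held fixed, $Z'$ is a run-length estimator of $\mathbb EG_T$.

By (15), the derivative of a summand at level $i$ has standard deviation $\lesssim b_i:=\tau^2/m_i+\sqrt{m_i}$. Since $n_i\asymp b_i/\sqrt{m_i}$, both $\operatorname{cost}(Z')$ and $\operatorname{Var}Z'$ are
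$$
\lesssim\sum_ib_i\sqrt{m_i}\lesssim\tau^{3/2}+T.
$$
Their product is $\lesssim\tau^3+T^2$. Lemma 9 now gives the matching lower bound on the gain. ∎

*Proof of Theorem 3(b).* At $\rho=1+T^{-5/16}$ we have $\tau=T^{5/8}$ and $\operatorname{Var}G_T\asymp T^{5/4}$. Choose $m=\lceil T^{3/4}\rceil$, $c=1$, $n=1$ and $v=\lceil T^{1/4}\rceil$. The cost is $\lesssim T$. By (2) and (15), the variance is $\lesssim T+(\tau^2/m+\sqrt T)^2\lesssim T$. Hence the gain is $\gtrsim T^{1/4}$. The upper bound is proved in Appendix A. ∎

## 5 Consequences for Derivative-Free Optimization

We return to Problem (1) with exponential inputs. Lemma 2(a) and the gamma densities show that $\mathbb EF_T$ is smooth and convex in $\rho$, so $f''>0$. The minimizer $\rho_*$ solves $\lambda^3=5\rho_*^3\,\mathbb EG_T(\rho_*)$. Every $\rho_*>0$ therefore occurs for some arrival rate.

Let $Z(\rho)$ be a fixed linear combination of outputs $F_m(\rho)$ that is a run-length estimator of $\mathbb EF_T(\rho)$ for every $\rho$. Examples are CMC, BFMC and (16). With independent copies $Z_k$, consider the Kiefer–Wolfowitz iteration under CRN:
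$$
g_k=\frac{Z_k(\rho_k+1/k)-Z_k(\rho_k)}{\lambda/k}-\frac{0.2\lambda^2}{\rho_k^3},\qquad\rho_{k+1}=\Pi\Big(\rho_k-\frac\gamma kg_k\Big).\tag{17}
$$
Here $\Pi$ is the projection onto $[1/2,2]$, and $\rho_1$ lies in that interval. The iteration uses only function values, and its first $k$ steps simulate $B_k=2k\operatorname{cost}(Z)$ customers.

**Theorem 4 (optimization cost).** *Suppose that $\rho_*\in(1/2,2)$ and $\gamma\min_{[1/2,2]}f''\ge1$. Then*
$$
\lim_{k\to\infty}B_k\,\mathbb E[f(\rho_k)-f(\rho_*)]=\frac{\gamma^2f''(\rho_*)}{\lambda^2\,(2\gamma f''(\rho_*)-1)}\,\operatorname{cost}(Z)\operatorname{Var}Z'(\rho_*).
$$
*In particular, if $\rho_*=1+T^{-1/3}$, replacing CMC by (16) with $\tau=T^{2/3}$ divides the asymptotic cost of reaching a small expected optimality gap by a factor of order $T^{1/3}$. No choice of $Z$ achieves a larger order.*

The limit is a standard stochastic approximation calculation (compare [14]), given in Appendix B. The remaining assertions then follow from Theorem 3(a).

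Finally, consider the allocation that the sampling rule of [1] aims at. We idealize it by using exact moments and ignoring rounding and minimum sample sizes.

**Corollary 5 (calibration on function values).** *Let Assumptions 1 and 2 hold, and let $m<T$. Suppose that $n/v\in(0,1]$ minimizes cost times variance for the BFMC estimator of $\mathbb EF_T$. Then the BFMC estimator of $\mathbb EG_T$ with this ratio has gain below $2$, for every coefficient $c$. The same holds if the calibration charges $nT+vm$.*

*Proof.* Let $r$ be the correlation of $F_T$ and $F_m$. Applying (5) with $y_t=\mathbf 1\{t>m\}$ gives
$$
1-r^2\ge\frac{\sum_{t>m}\nu_t}{\sum_t\nu_t}\ge\pi\ge(1-w)^3,
$$
and so $r^2\le3w$. With its optimal coefficient, (2) is proportional to $r^2/v+(1-r^2)/n$. Under either cost convention, the optimal ratio therefore satisfies
$$
\frac nv\ge\min\Big\{1,\sqrt{w(1-r^2)/r^2}\Big\}\ge\frac{(1-w)^{3/2}}{\sqrt3}.
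$$
By (2), the gradient estimator has variance at least $\operatorname{Var}G_T/v$. The reciprocal of its gain is thus at least
$$
w+(1-w)\frac nv\ge w+\frac{(1-w)^{5/2}}{\sqrt3}.
$$
The minimum of the right side over $w\in[0,1]$ is $1-0.6\,(0.48)^{1/3}>1/2$. ∎

## 6 Conclusion

For the average sojourn time in a single-server queue, shortened runs save less than a quarter of the cost of estimating the objective. No black-box estimator saves more than a constant factor. The same runs can nevertheless reduce the cost of derivative-free optimization by a factor of order $T^{1/3}$. For BFMC to gain more than a constant, its sample sizes should be calibrated on CRN differences.

These results concern the LF model as a means of variance reduction, not as a source of trial steps. The constant $4/3$ and the exponents $1/3$ and $1/4$ are sharp, but we have not determined the best constant in Theorem 2. Theorem 3 gives orders of growth and makes no numerical prediction at $T=100$.

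## Appendix A: Proof of the Upper Bound in Theorem 3(b)

Suppose that along some sequence with $T\to\infty$, BFMC estimators have gain $\gg T^{1/4}$, where $\gg$ means that the ratio tends to infinity. Theorem 3(a) forces $\rho>1$ and $T^{5/8}\ll\tau\ll T^{3/4}$. In particular, $\operatorname{Var}G_T\asymp\tau^2$.

We may take $c$ to minimize $\epsilon^2=\operatorname{Var}(G_T-cG_m)$, so that $\epsilon^2\le\operatorname{Var}G_T$. The variance (2) is then at least $\max\{\operatorname{Var}G_T/v,\ \epsilon^2/n\}$, and the cost is at least $\max\{vm,nT\}$. The gain is therefore at most $\min\{T/m,\ \operatorname{Var}G_T/\epsilon^2\}$. Hence $m\ll T^{3/4}$ and $\epsilon\ll\tau T^{-1/8}$, which imply
$$
\epsilon+\sqrt T\ll\min\{\tau,\ \tau^2/m\}.\tag{18}
$$

Along a subsequence, $(K/\tau,L/\tau^2)$ converges in law, with all moments, to a pair $(K_*,L_*)$. By Lemma 2(c) and (13), $K_*$ is infinitely divisible with positive variance. It is therefore unbounded [20]. By (14), $K_*^2/2\le L_*\le K_*^2$. No nontrivial linear combination of $K_*$ and $L_*$ can then be constant, so their covariance matrix is nonsingular.

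Along a further subsequence, one of two cases occurs.

*Case 1: $m/\tau\to\infty$.* By (14), $\|L-L_m\|_2+\|L-L_T\|_2=o(\tau^2)$. Equations (15) and (18) give
$$
G_T-cG_m=\text{const}+(c-1)K+\Big(\frac1T-\frac cm\Big)L+o\Big((1+|c|)\frac{\tau^2}m\Big)\quad\text{in }L^2.
$$
Nonsingularity and (18) now imply
$$
|c-1|\,\tau+\Big|c-\frac mT\Big|\frac{\tau^2}m=o\Big((1+|c|)\frac{\tau^2}m\Big).
$$
The first term forces $c\to1$. The second forces $c\to0$, since $m/T\to0$. This is a contradiction.

*Case 2: $m\le C\tau$ for a constant $C$.* By (15) and (18), there are $\mathcal F_m$-measurable variables $Y$, affine in $G_m$, such that $K/\tau-Y\to0$ in $L^2$. Let $\tilde K$ minimize $S_{m+k}-S_m$ over $k\ge0$. It has the law of $K$, is independent of $\mathcal F_m$, and satisfies $K\le m+\tilde K$.

Choose a constant $x$ with $\mathbb P\{\tilde K\le x\tau\}\ge1/2$ along the sequence. Then
$$
\tfrac12\,\mathbb P\{Y>C+x+1\}\le\mathbb P\{Y-K/\tau>1\}\to0.
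$$
Thus $K_*\le C+x+1$ almost surely, which contradicts its unboundedness. ∎

## Appendix B: Proof of Theorem 4

Constants in this appendix may depend on $T$, $\lambda$, $\gamma$ and $Z$. We use Chung's lemma [22]: if $u_k\ge0$, $\alpha>p>0$ and
$$
u_{k+1}=(1-\alpha/k)u_k+(b+o(1))k^{-p-1},
$$
then $k^pu_k\to b/(\alpha-p)$. If the recursion holds with $\le$, then $u_k=O(k^{-p})$.

Let $e_k=\rho_k-\rho_*$ and $\tilde e_{k+1}=e_k-\gamma g_k/k$, so that $|e_{k+1}|\le|\tilde e_{k+1}|$. Because the slopes of $F_m$ lie in $[0,P_m]$, each conditional moment of $g_k$ is bounded. Its conditional mean is $f'(\rho_k)+O(1/k)$, and $\gamma e_kf'(\rho_k)\ge e_k^2$. Expanding the powers gives
$$
\mathbb E\tilde e_{k+1}^2\le\Big(1-\frac2k\Big)\mathbb Ee_k^2+O(k^{-2}),\qquad
\mathbb E\tilde e_{k+1}^4\le\Big(1-\frac4k\Big)\mathbb Ee_k^4+O\big(k^{-2}\mathbb Ee_k^2+k^{-3}\big).
$$
Hence $\mathbb Ee_k^2=O(k^{-1})$ and $\mathbb Ee_k^4\le\mathbb E\tilde e_k^4=O(k^{-2})$.

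Since $\rho_*$ is interior, the projection acts with probability $O(k^{-2})$. It moves the iterate by at most $\gamma|g_k|/k$. By Hölder's inequality, its effect on $\mathbb Ee_{k+1}^2$ is $O(k^{-5/2})$.

Taylor's theorem gives $\mathbb E[e_kf'(\rho_k)]=f''(\rho_*)\,\mathbb Ee_k^2+O(k^{-3/2})$. The function $Z$ is almost surely affine near $\rho_*$, the copy $Z_k$ is independent of $\rho_k$, and $f'(\rho_*)=0$. Dominated convergence therefore gives $\mathbb Eg_k^2\to\Sigma:=\lambda^{-2}\operatorname{Var}Z'(\rho_*)$. Altogether,
$$
\mathbb Ee_{k+1}^2=\Big(1-\frac{2\gamma f''(\rho_*)}k\Big)\mathbb Ee_k^2+\frac{\gamma^2\Sigma+o(1)}{k^2},
$$
so $k\,\mathbb Ee_k^2\to\gamma^2\Sigma/(2\gamma f''(\rho_*)-1)$. The result follows from
$$
\mathbb E[f(\rho_k)-f(\rho_*)]=\tfrac12f''(\rho_*)\,\mathbb Ee_k^2+O(k^{-3/2}).\qquad∎
$$
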